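\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\poly}{poly}

\title{Solving Polyhedral Convex Set Optimization Problems with Polynomially Many Linear Programs per Minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm of L\"ohne and Schrage for polyhedral convex set optimization first solves a vector linear program and then constructs minimizers. Its second phase can require exponentially many linear programs per minimizer. A new second phase is given which, for rational data, needs only polynomially many linear programs of polynomial size and polynomially many inclusion tests between values of the objective map. No dimension is fixed, the problem may be unbounded, and the polyhedral ordering cone is arbitrary. An exact minimizer is thus obtained in polynomial space and in time $S\cdot\poly(L)$, where $L$ is the input length and $S$ is the largest number of feasible bases of a value. Under the strong exponential time hypothesis, $S$ cannot be replaced by $S^{1-\varepsilon}$, even for problems with two variables whose infimum has two vertices.
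\\[.2cm]
{\bf Keywords and phrases.} set optimization, minimizer, linear programming, ellipsoid method, computational complexity
\\[.2cm]
{\bf Mathematics Subject Classification (2020).} 90C29, 90C05, 90C60
\end{abstract}

\section{Introduction}

We study the minimization of a map $F:\R^n\rightrightarrows\R^q$ whose graph is a convex polyhedron. A polyhedral convex cone $C$ is given, and $x$ is at least as good as $x'$ if
\[ F(x)+C\supseteq F(x')+C. \]
Following \cite{HeyLoe11,LoeSch13}, a solution is a finite family of minimizers which generates the infimum.

L\"ohne and Schrage \cite{LoeSch13} solve bounded problems in two phases. A vector linear program supplies $k$ points which generate the infimum. These are improved to minimizers by at most $l\cdot k$ linear programs, interleaved with vertex enumerations of values $F(x)+C$. Here $l$ is the number of inequalities needed for the graph of $F(\cdot)+C$, which can be exponential in the input length $L$. Each linear program can be exponentially large as well, since it contains a copy of the data for every vertex of the current value. Unbounded problems were studied in \cite{HeyLoe21,Loe23a}, and L\"ohne \cite{Loe23b} extended the algorithm to arbitrary polyhedral convex problems, again with the bound $l$ per minimizer. If the $l$ inequalities are known, one linear program with $l+1$ copies of the graph yields a minimizer \cite{Loe23a}. The method in \cite{Loe24} uses a polyhedral projection in every step and is shown to be finite, without a polynomial bound.

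We replace $l$ by a polynomial and keep all linear programs of polynomial size (Theorem \ref{main}). In the setting of \cite{LoeSch13}, with integer data bounded by $M$, the number of linear programs per minimizer becomes
\[ O\bigl(n^5q\log(2nqM)\bigr), \]
regardless of the number of inequalities. The only operation of the second phase which is not polynomial is the comparison of two values. The theorem covers all rational instances of the problem class in \cite{Loe23b}. It leads to a running time which is linear in the number of feasible bases of a value (Corollary \ref{time}), and Theorem \ref{lower} shows that this exponent is optimal under the strong exponential time hypothesis. These are worst-case results. The first phase is unchanged, and we make no claim about practical speed for small $q$.

The scalarization by outer normals is taken from \cite{LoeSch13}, and the treatment of directions from \cite{Loe23a,Loe23b}. Successive restriction to optimal sets of decreasing dimension is familiar from the nucleolus \cite{MPS79}. The ellipsoid method and its repeated use in smaller affine subspaces are classical \cite{GLS88}. What makes them applicable here is a local optimality test (Lemma \ref{opt}), together with a bound on the arithmetic complexity of the optimal sets which does not grow with the number of restrictions (Lemma \ref{height}).

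\section{Preliminaries}

An instance consists of integer matrices $A,B,D,Z$ of sizes $m\times n$, $m\times q$, $m\times e$, $q\times p$ and an integer vector $b$. All entries have absolute value at most $M\geq1$, and $L$ is the total encoding length. We set
\begin{gather*}
F(x):=\{y\in\R^q\mid \exists z\in\R^e:\ Ax+By+Dz\geq b\},\\
C:=\{y\in\R^q\mid Z^Ty\geq0\},\qquad F_C(x):=F(x)+C,\qquad r:=q+e,
\end{gather*}
and $\dom F:=\{x\mid F(x)\neq\emptyset\}$. The problem is
\begin{equation}\tag{P}\label{P}
\text{minimize } F_C:\R^n\rightrightarrows\R^q \text{ with respect to } \supseteq.
\end{equation}
Its {\em upper image}, or infimum, is the polyhedron $\PP:=\bigcup_xF_C(x)$. In \cite{LoeSch13} one has $e=0$, the cone $C$ is pointed with nonempty interior, and \eqref{P} is {\em bounded}, that is, $\PP\subseteq\{v\}+C$ for some $v$. We assume none of this. The symbol $\poly$ denotes polynomials of absolute degree, $\one$ is the all-ones vector, and $e^i$ is the $i$-th unit vector.

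We have $y\in F_C(x)$ if and only if $Ax+B(y-c)+Dz\geq b$ and $Z^Tc\geq0$ for some $\hat z=(z,c)\in\R^r$. This system, whose entries are still bounded by $M$, is written as
\begin{equation}\label{sys}
\hat Ax+\hat By+\hat D\hat z\geq\hat b.
\end{equation}
Replacing $b$ by $0$ defines the homogeneous maps $G$ and $G_C$. Write $0^+Q$ for the recession cone of a polyhedron $Q$. Recession cones of nonempty polyhedra commute with projections. Hence, for $x\in\dom F$ and $v\in\R^n$,
\begin{equation}\label{rec}
\begin{gathered}
0^+F_C(x)=G_C(0),\qquad 0^+\PP=\bigcup_{v'\in\R^n}G_C(v'),\\
F_C(x)+G_C(v)\subseteq F_C(x+v).
\end{gathered}
\end{equation}

\begin{definition}[\cite{LoeSch13,Loe23a}]
A point $\bar x\in\dom F$ is a {\em minimizer} of $F_C$ if no $x$ satisfies $F_C(x)\supsetneq F_C(\bar x)$. A {\em solution} of \eqref{P} consists of a finite nonempty set $\bar X$ of minimizers of $F_C$ and a finite set $\hat X$ of nonzero minimizers of $G_C$ such that
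\begin{equation}\label{sol}
\PP=C+\conv\bigcup_{x\in\bar X}F(x)+\cone\bigcup_{x\in\hat X}G(x).
\end{equation}
\end{definition}
Here $\cone\emptyset=\{0\}$. For bounded problems and $\hat X=\emptyset$ this is the concept of \cite{LoeSch13}.

\begin{definition}
A {\em comparison} takes rational points $x,x'\in\dom F$. It either confirms that $F_C(x)\subseteq F_C(x')$ or returns a point of $F_C(x)\setminus F_C(x')$ whose encoding length is polynomial in $L$ and in the lengths of $x,x'$.
\end{definition}

The vertex enumerations used in \cite{LoeSch13} provide a comparison: one inserts the vertices of the first value into the inequalities of the second. As in \cite{LoeSch13}, these operations on values are counted separately from the linear programs. Their cost is included in Corollary \ref{time}.

A rational vector has {\em height at most $\eta$} if it equals $v/\kappa$ for an integer vector $v$ and a positive integer $\kappa$ with $\|v\|_\infty,\kappa\leq2^\eta$.

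Linear programs can be solved in polynomial time, with an optimal vertex as output if one exists \cite{GLS88}. We also need the central-cut ellipsoid method, in the form given by \cite[Theorem 3.2.1]{GLS88} and its proof. For $d=1$ it is bisection.

\begin{lemma}[\cite{GLS88}]\label{ell}
There is a deterministic procedure which, given $d\geq1$ and rationals $R\geq1$ and $0<\varepsilon<1$, asks
\[ O\bigl(d\log(1/\varepsilon)+d^2\log(2R)\bigr) \]
queries $(c,\delta)\in\Q^d\times\Q_{>0}$. Each query is answered by some $g\in\Q^d$ with $\|g\|_\infty=1$. After the last answer, the set of all $\xi\in\R^d$ which satisfy $\|\xi\|_2\leq R$ and all the inequalities $g^T\xi\leq g^Tc+\delta$ has volume at most $\varepsilon$. The encoding length of the queries is polynomial in $d$ and in the lengths of $R,\varepsilon$. The running time is polynomial in these quantities and in the lengths of the answers.
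\end{lemma}

\section{Vectorial relaxation and admissible sets}

The vectorial relaxation of \eqref{P} is the vector linear program with objective $(x,y)\mapsto y$ and constraint $y\in F(x)$. Its upper image is $\PP$. Computing this polyhedron, see \cite{LoeSch13,HeyLoe21,Loe23b}, either shows that $\PP=\emptyset$ or yields finite sets $\bar Y,\hat Y$ with
\begin{equation}\label{vrep}
\PP=\conv\bar Y+\cone\hat Y+C.
\end{equation}
We take their elements to have height $O(nr\log(2nrM))$. This is always possible: by Cramer's rule, the solution set of \eqref{sys} is generated by points and directions of this height, and $\PP$ is its projection. In the setting of \cite{LoeSch13}, $\bar Y$ is the vertex set of $\PP$ and $\hat Y=\emptyset$, so the height bound is automatic.

It remains to find, for given $\bar y\in\PP$, a minimizer whose value contains $\bar y$. Let $U$ be the vertex set of the polytope
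\begin{equation}\label{mult}
\{u\geq0\mid\hat D^Tu=0,\ \one^Tu=1\},
\end{equation}
and put $w(u):=-\hat B^Tu$ and $W:=\{w(u)\mid u\in U\}$. These finite sets are never enumerated. By Farkas' lemma,
\begin{equation}\label{farkas}
y\in F_C(x)\iff\forall u\in U:\ w(u)^Ty\leq u^T(\hat Ax-\hat b).
\end{equation}
For $w\in W$, the function
\[ h_w(x):=\max\{w^Ty\mid y\in F_C(x)\} \]
is therefore finite on $\dom F$. It is concave because the graph of $F_C$ is convex. For $x,x'\in\dom F$, \eqref{farkas} gives
\begin{equation}\label{incl}
F_C(x)\subseteq F_C(x')\iff\forall w\in W:\ h_w(x)\leq h_w(x').
\end{equation}

\begin{definition}
Fix $\bar y\in\PP$ and let $X_0:=\{x\mid\bar y\in F_C(x)\}$. A set is {\em admissible} if it is the last member of a sequence $X_0\supseteq\dots\supseteq X_j$, $j\geq0$, where $X_i$ is the set of maximizers over $X_{i-1}$ of some $h_{w^i}$, $w^i\in W$, with finite maximum $\alpha_i$.
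\end{definition}

An admissible set is a nonempty polyhedron with the description
\begin{equation}\label{adm}
X_j=\{x\in X_0\mid\exists y^1,\dots,y^j\in F_C(x):\ (w^i)^Ty^i\geq\alpha_i,\ i=1,\dots,j\}.
\end{equation}
Maximizing $h_w$ over $X=X_j$ is thus the linear program
\begin{equation}\tag{P($w,X$)}\label{lp}
\text{maximize } w^Ty\ \text{ subject to }\ y\in F_C(x),\ x\in X,
\end{equation}
which contains $j+2$ copies of \eqref{sys}. The first lemma certifies minimality by at most $n+1$ comparisons.

\begin{lemma}\label{opt}
Let $X$ be admissible, and let the convex hull of $x^0,\dots,x^d\in X$ be a neighborhood of $\bar x$ relative to $\aff X$. If $F_C(\bar x)\subseteq F_C(x^i)$ for all $i$, then $\bar x$ is a minimizer of $F_C$ and $\bar y\in F_C(\bar x)$. In particular, this conclusion holds if $X=\{\bar x\}$.
\end{lemma}
\begin{proof}
We have $\bar x\in X\subseteq X_0$. Let $x\in X$ and $w\in W$. For small $\theta>0$, the point $x':=\bar x-\theta(x-\bar x)$ is a convex combination of the $x^i$. Concavity gives $h_w(x')\geq h_w(\bar x)$ and, since $(1+\theta)\bar x=x'+\theta x$,
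\[ (1+\theta)h_w(\bar x)\geq h_w(x')+\theta h_w(x)\geq h_w(\bar x)+\theta h_w(x). \]
By \eqref{incl}, $F_C(x)\subseteq F_C(\bar x)$ for all $x\in X$. By \eqref{adm}, every $x\in\R^n$ with $F_C(x)\supseteq F_C(\bar x)$ belongs to $X$. Hence such an inclusion cannot be strict.
\end{proof}

If a comparison fails, the corresponding test point can be removed.

\begin{lemma}\label{cut}
Let $X$ be admissible, $x,x'\in X$ and $y\in F_C(x)\setminus F_C(x')$. One linear program over \eqref{mult} yields $w\in W$ with $h_w(x)>h_w(x')$. Moreover:
\begin{itemize}
\item[(i)] If \eqref{lp} is bounded, the maximizers of $h_w$ over $X$ form an admissible set which does not contain $x'$.
\item[(ii)] If \eqref{lp} is unbounded, then $F_C$ has no minimizer. The same conclusion about $F_C$ holds if the lemma is applied to $G$ instead of $F$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $u$ be a vertex of \eqref{mult} which maximizes $w(u)^Ty-u^T(\hat Ax'-\hat b)$. The maximum is positive by \eqref{farkas}. For $w=w(u)$ we get
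\[ h_w(x)\geq w^Ty>u^T(\hat Ax'-\hat b)\geq h_w(x'), \]
which also proves (i).

In case (ii), the feasible set of the linear program has a recession direction with positive objective value. Its $x$- and $y$-components $v$ and $\hat y$ satisfy
\[ 0\in G_C(v),\qquad \hat y\in G_C(v),\qquad w^T\hat y>0, \]
where the first condition comes from the constraint $x\in X_0$. The same conditions are obtained if one starts from $G$. Let $\tilde x\in\dom F$. By \eqref{rec}, $F_C(\tilde x+v)$ contains both $F_C(\tilde x)$ and $F_C(\tilde x)+\{\hat y\}$. Thus $h_w(\tilde x+v)>h_w(\tilde x)$ and $F_C(\tilde x+v)\supsetneq F_C(\tilde x)$.
\end{proof}

The description \eqref{adm} grows with $j$. The next lemma shows that admissible sets nevertheless cannot become arbitrarily small without losing dimension.

\begin{lemma}\label{height}
Let $\bar y$ have height at most $\eta$. There is an absolute constant $\gamma\geq1$ such that, for $\nu:=\lceil\gamma(nr\log(2nrM)+\eta)\rceil$, every admissible set of dimension $d$ contains $d+1$ affinely independent points of height at most $\nu$. All numbers $\alpha_i$ in \eqref{adm} have height $O(\nu)$.
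\end{lemma}
\begin{proof}
Put $\sigma:=r\log(2rM)$. Each $u\in U$ has at most $r+1$ nonzero entries. By Cramer's rule, $u$ and $w(u)$ have height $O(\sigma)$. For $w\in W$ and $x\in\dom F$, duality gives
\[ h_w(x)=\min\{u^T(\hat Ax-\hat b)\mid u\geq0,\ \hat B^Tu=-w,\ \hat D^Tu=0\}. \]
The feasible set on the right does not depend on $x$. Its vertices have at most $q+r\leq2r$ nonzero entries and height $O(\sigma)$. On $\dom F$, the function $h_w$ is therefore the minimum of finitely many affine functions, called its pieces, whose coefficient vectors have height $O(\sigma)$.

Consider the finite arrangement of the following hyperplanes, omitting equations with vanishing linear part:
\begin{itemize}
\item[(a)] $x_i=0$ for $i=1,\dots,n$;
\item[(b)] $u^T(\hat Ax-\hat b)=w(u)^T\bar y$ for $u\in U$;
\item[(c)] $f(x)=f'(x)$ for any two pieces $f,f'$ of the same $h_w$, $w\in W$.
\end{itemize}
Call its closed faces of all dimensions {\em cells}. Nonempty faces of cells are cells, and by (a) every cell is pointed. If $\kappa\leq2^\eta$ is the denominator of $\bar y$, each hyperplane has an equation $a^Tx=\beta/\kappa$ with integer $a,\beta$, where $\|a\|_\infty\leq2^{O(\sigma)}$ and $|\beta|\leq2^{O(\sigma+\eta)}$. By Cramer's rule, all vertices of cells and suitable integer generators of their extreme directions have height $O(n(\sigma+\log n)+\eta)$.

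We claim that every admissible set is a union of cells. For $X_0$ this follows from \eqref{farkas} and (b). Suppose it is true for $X_{i-1}$. By (c), $h_{w^i}$ is affine on each cell contained in $X_{i-1}$, and there it is at most $\alpha_i$. The points of such a cell at which it equals $\alpha_i$ form a face, possibly empty. Hence $X_i$ is a union of cells.

In particular, $X_i$ contains a vertex of a cell. So $\alpha_i$ is the value of a piece at such a vertex and has height $O(\nu)$. An admissible set of dimension $d$ contains a cell of dimension $d$. This cell is affinely spanned by its vertices together with the points obtained by adding one of the above generators to a vertex. All these points have height at most $\nu$ if $\gamma$ is large enough.
\end{proof}

\section{Algorithm}

The ellipsoid method chooses where the test of Lemma \ref{opt} is made. If the test fails, some point near the query lies outside the updated admissible set, and this provides an answer to the query.

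\subsubsection*{Procedure \textsc{Minimizer}$(F,\bar y)$.}
\begin{tabbing}
\quad\=\quad\=\quad\=\quad\=\quad\=\kill
\>$X\leftarrow X_0$; take $\nu$ from Lemma \ref{height};\\
\>{\bf while} $d:=\dim X\geq1$ {\bf do}\\
\>\>choose a coordinate projection which maps $\aff X$ bijectively onto $\R^d$;\\
\>\>let $\varphi:\R^d\to\aff X$ be its inverse;\\
\>\>start the procedure of Lemma \ref{ell} with $R=d\,2^\nu$, $\varepsilon=2^{-\nu(d+1)}/(2\,d!)$;\\
\>\>{\bf for} each query $(c,\delta)$ {\bf do}\\
\>\>\>$T\leftarrow\{c+\delta e^1,\dots,c+\delta e^d,\ c-(\delta/d)\one\}$;\\
\>\>\>{\bf if} $\varphi(T)\subseteq X$ {\bf then}\\
\>\>\>\>test $F_C(\varphi(c))\subseteq F_C(\varphi(t))$ for all $t\in T$;\\
\>\>\>\>{\bf if} all inclusions hold {\bf then return} $\varphi(c)$;\\
\>\>\>\>obtain $w$ from a failed comparison by Lemma \ref{cut}; solve \eqref{lp};\\
\>\>\>\>{\bf if} it is unbounded {\bf then} stop with the status {\em ``no solution''};\\
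\>\>\>\>$X\leftarrow$ the set of maximizers of $h_w$ over $X$, stored as in \eqref{adm};\\
\>\>\>{\bf end};\\
\>\>\>choose $t\in T$ with $\varphi(t)\notin X$;\\
\>\>\>answer with $g$ such that $\|g\|_\infty=1$ and $g^T\xi\leq g^Tt$ for all $\xi\in\varphi^{-1}(X)$;\\
\>\>{\bf end};\\
\>{\bf end};\\
\>{\bf return} the unique point of $X$.
\end{tabbing}
The number $d$ and the map $\varphi$ stay fixed during the for loop, even if the dimension of $X$ decreases.

\subsubsection*{Algorithm \textsc{CutSetOpt}.}
\begin{tabbing}
\quad\=\kill
Input: $A,B,D,b,Z$.\\
Output: a solution of \eqref{P}, or the status {\em ``infeasible''} or {\em ``no solution''}.\\[1mm]
Phase 1:\\
\>{\bf if} $\PP=\emptyset$ {\bf then} stop with the status {\em ``infeasible''};\\
\>compute $\bar Y,\hat Y$ as in \eqref{vrep};\\[1mm]
Phase 2:\\
\>$\bar X\leftarrow\{\textsc{Minimizer}(F,y)\mid y\in\bar Y\}$;\\
\>$\hat X\leftarrow\{\textsc{Minimizer}(G,y)\mid y\in\hat Y\}\setminus\{0\}$;\\
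\>{\bf return} $(\bar X,\hat X)$.
\end{tabbing}

\begin{theorem}\label{main}
\textsc{CutSetOpt} returns a solution of \eqref{P} if one exists. Otherwise it correctly reports that \eqref{P} is infeasible, or that it is feasible without a solution.

Let $k=|\bar Y|+|\hat Y|$. The second phase uses
\[ O\bigl(k\cdot n^5r\log(2nrM)\bigr) \]
linear programs and comparisons. All these linear programs and all arguments of comparisons have encoding length $\poly(L)$. Apart from the comparisons, each of the $k$ calls of \textsc{Minimizer} takes time $\poly(L)$.
\end{theorem}
\begin{proof}
Consider one call of \textsc{Minimizer}. By \eqref{vrep} and \eqref{rec}, its second argument lies in the upper image of its first. The set $X$ is always admissible. If $\varphi(T)\subseteq X$, then $\varphi(T)$ affinely spans $\aff X$, and $\varphi(c)$ lies in the relative interior of $\conv\varphi(T)$. By Lemma \ref{opt}, every returned point is therefore a minimizer whose value contains $\bar y$. The status ``no solution'' is correct by Lemma \ref{cut}(ii).

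Every query which does not end the call can be answered. Indeed, a point $t\in T$ with $\varphi(t)\notin X$ exists either from the outset or by Lemma \ref{cut}(i). It can be strictly separated from the nonempty polyhedron $\varphi^{-1}(X)$. Since $\|t-c\|_1=\delta$, the answer satisfies
\begin{equation}\label{valid}
g^T\xi\leq g^Tc+\delta\qquad\text{for all }\xi\in\varphi^{-1}(X).
\end{equation}
As $X$ only decreases, \eqref{valid} remains true for the rest of the for loop.

We show next that $\dim X<d$ when the for loop has been completed. Otherwise, Lemma \ref{height} provides affinely independent points $v^i/\kappa_i$, $i=0,\dots,d$, in $\varphi^{-1}(X)$, with integer $v^i,\kappa_i$ such that $\|v^i\|_\infty\leq2^\nu$ and $1\leq\kappa_i\leq2^\nu$. Their convex hull lies in the ball of radius $R$ and has volume
\[ \frac{1}{d!\,\kappa_0\cdots\kappa_d}\left|\det\begin{pmatrix}\kappa_0&\cdots&\kappa_d\\ v^0&\cdots&v^d\end{pmatrix}\right|\geq\frac{2^{-\nu(d+1)}}{d!}=2\varepsilon. \]
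In view of \eqref{valid}, this contradicts Lemma \ref{ell}. Hence the while loop is entered at most $n$ times. Each pass has $O(n^2\nu)$ queries, so their total number is
\begin{equation}\label{count}
O(n^3\nu)=O\bigl(n^4r\log(2nrM)\bigr).
\end{equation}

A query needs at most $n+1$ feasibility problems to test $\varphi(T)\subseteq X$, at most $n+1$ comparisons, the two linear programs of Lemma \ref{cut}, and one linear program for a Farkas certificate of $\varphi(t)\notin X$, which gives $g$. The affine hull of $X$ costs one further linear program each time it is needed. To see this, write the system in \eqref{adm}, with all its auxiliary variables, as $Ev\geq f$. Maximize $\one^Ts$ subject to $Ev-\theta f\geq s$, $0\leq s\leq\one$, $\theta\geq1$. The optimal $s$ vanishes exactly at the implicit equalities of $Ev\geq f$, as one sees by scaling a relative interior point. Gaussian elimination then gives $\aff X$ and $\varphi$. This proves the bound on the number of operations.

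By \eqref{count}, the system in \eqref{adm} has polynomially many rows and variables. Its coefficients are input data, entries of $\bar y$, entries of vectors in $W$, and numbers $\alpha_i$. By Lemma \ref{height} and its proof, they all have length $\poly(L)$, uniformly over the iterations. Thus $\varphi$ has polynomial length, and by Lemma \ref{ell} so do the test points. Consequently, the same is true of all results of comparisons, all linear programs and all answers $g$. The time bound follows.

Finally, suppose that all $k$ calls return a point. Each element of $\bar Y$ lies in $F_C(x)$ for some $x\in\bar X$. Each element of $\hat Y$ lies in $G_C(x)$ for some $x\in\hat X\cup\{0\}$. By \eqref{rec}, adding $G_C(0)$ does not change the right-hand side of \eqref{sol}. By \eqref{vrep}, that set therefore contains $\PP$. The reverse inclusion follows from $G_C(x)\subseteq0^+\PP$. Hence $(\bar X,\hat X)$ is a solution.
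\end{proof}

\begin{remark}
The bound $l$ of \cite{LoeSch13} can be retained for the programs \eqref{lp}. Let $C$ have nonempty interior, and let comparisons be made by vertex enumeration. In Lemma \ref{cut} one may take for $w$ the normal of a facet of $F_C(x')$ violated by $y$. By \eqref{farkas}, it belongs to $W$ after positive scaling. There are at most $l$ such directions. None is used twice in one call, because $h_w$ is constant on all later sets $X$.
\end{remark}

We now include the cost of the comparisons. Let $\rho\leq r$ be the rank of $(B,D)$. A {\em feasible basis} at $x$ is a set of $\rho$ linearly independent rows of $(B,D)$ which are simultaneously active at some solution of
\begin{equation}\label{fiber}
By+Dz\geq b-Ax.
\end{equation}
Let $S$ be the largest number of feasible bases at a point of $\dom F$. If $e=0$ and $F(x)$ is pointed and nondegenerate, the feasible bases at $x$ correspond to the vertices of $F(x)$. Note that $S$ does not depend on $C$.

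\begin{corollary}\label{time}
Each call of \textsc{Minimizer} in Phase 2 can be carried out in space $\poly(L)$ and in time
\[ \min\bigl\{S,(m+1)^{\lfloor r/2\rfloor}\bigr\}\cdot\poly(L). \]
For the calls with $G$, the number $S$ refers to the system with $b=0$. In particular, in the setting of \cite{LoeSch13}, Phase 2 takes time $k\cdot S\cdot\poly(L)$.
\end{corollary}
\begin{proof}
It suffices to carry out one comparison within these bounds. Choose $\rho$ independent columns of $(B,D)$ and set the other variables in \eqref{fiber} to zero. The resulting polyhedron is pointed, and its sum with the kernel of $(B,D)$ is the solution set of \eqref{fiber}. If $V$ consists of the $y$-components of its vertices, then $F_C(x)=\conv V+G_C(0)$. By \eqref{rec}, $F_C(x)\subseteq F_C(x')$ is equivalent to $V\subseteq F_C(x')$. Each element of $V$ has polynomial length and can be tested in polynomial time using \eqref{sys}.

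Reverse search with lexicographic pivoting \cite{AviFuk92,Avi00} lists the vertices of a pointed polyhedron in polynomial space and with polynomial time per visited basis. The visited bases are feasible, so there are at most $S$ of them. They also correspond to vertices of a simple $\rho$-dimensional polyhedron obtained by perturbing the right-hand side. After one bounding inequality has been added, the upper bound theorem \cite{McM70} limits their number to $2(m+1)^{\lfloor\rho/2\rfloor}$.
\end{proof}

The facets of $F_C(x)$ are not needed in this implementation. The saving over the second phases of \cite{LoeSch13,Loe23b} can be exponential.

\begin{example}
Let $n=1$, $q=2d$, $C=\R^q_+$, $\dom F=[1,2]$ and
\[ F(x)=\{(y,y')\in\R^d\times\R^d\mid y'\geq y\geq0,\ \one^Ty\geq x\}. \]
Then $F_C(x)=\{(y,y')\geq0\mid\sum_i\min\{y_i,y'_i\}\geq x\}$. This set is described by nonnegativity and the inequalities
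\[ \sum_{i\in I}y_i+\sum_{i\notin I}y'_i\geq x,\qquad I\subseteq\{1,\dots,d\}. \]
Each of the latter defines a facet: if its $d$ variables are set to $0$ and the others to $2$, it is the only violated inequality. The algorithms of \cite{LoeSch13,Loe23b} accept a point only after a linear program has been solved for every facet normal of its value. They need at least $2^d$ linear programs per point, however ties are broken. Since $S\leq2d+1$ and $k=d$, the whole second phase of \textsc{CutSetOpt} takes time polynomial in $d$.
\end{example}

The second phase in \cite{LoeSch13} preserves the whole value of a given point, rather than one element $\bar y$. This can also be achieved with polynomial effort.

\begin{proposition}
Given a rational $x^0\in\dom F$, one can compute a minimizer $\bar x$ with $F_C(\bar x)\supseteq F_C(x^0)$, or detect that no minimizer exists. The number of comparisons and the remaining time are polynomial in $L$ and the length of $x^0$.
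\end{proposition}
\begin{proof}
Replace $X_0$ by
\[ \{x\mid F_C(x)\supseteq F_C(x^0)\}=\{x\mid\forall u\in U:\ h_{w(u)}(x^0)\leq u^T(\hat Ax-\hat b)\}. \]
By \eqref{farkas}, its recession cone is still $\{v\mid0\in G_C(v)\}$. The proofs of Lemmas \ref{opt} and \ref{cut} therefore carry over. The new inequalities have polynomial length. Using them in (b) proves Lemma \ref{height} with a polynomially bounded $\nu$.

The new $X_0$ has a separation routine. For $x\in\dom F$, one comparison confirms $x\in X_0$ or returns $y\in F_C(x^0)\setminus F_C(x)$. For $x\notin\dom F$, any $y\in F_C(x^0)$ will do. The linear program over \eqref{mult} then yields a violated inequality. For polyhedra with facets of polynomial length, separation and linear optimization are polynomially equivalent, and either allows one to compute the affine hull \cite[Sections 6.4, 6.5]{GLS88}. Apply this to the systems in \eqref{adm} and \eqref{lp}, with their auxiliary variables. Optimization over the first system is optimization over its projection $X$, so it also yields separation for $X$. Thus each step of \textsc{Minimizer} needs polynomial time and polynomially many comparisons, and the proof of Theorem \ref{main} applies.
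\end{proof}

Applied to the points of a pre-solution in the sense of \cite{LoeSch13}, the proposition yields a solution with at most as many points.

\section{A lower bound}

The factor $S$ in Corollary \ref{time} cannot be attributed to the method. We use the following consequence of the strong exponential time hypothesis (SETH) \cite{ImpPat01}: for no $\varepsilon>0$ can satisfiability of CNF formulas in $N$ variables be decided in time $2^{(1-\varepsilon)N}$ times a polynomial in their length. The construction rests on the difficulty of testing whether a polytope given by inequalities lies in one given by vertices \cite{FreOrl85}. The last step is Selman's self-reduction argument \cite{Sel79}.

\begin{theorem}\label{lower}
Consider the bounded instances with $n=2$, $e=0$, $C=\R^q_+$ and
\begin{equation}\label{two}
\PP=\conv\{0,(0,\dots,0,1,-1)^T\}+C.
\end{equation}
Unless $\mathrm P=\mathrm{NP}$, no algorithm computes a solution of every such instance in time $\poly(L)$. Under SETH, no algorithm does so in time $S^{1-\varepsilon}\poly(L)$ for any fixed $\varepsilon\in(0,1)$.
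\end{theorem}
\begin{proof}
Take a CNF formula with $N$ variables and $K\geq1$ clauses, and an index $t\in\{1,\dots,N\}$. For $\zeta\in[0,1]^N$ put $\tilde\zeta:=(\zeta,\one-\zeta)$. For an assignment $\zeta\in\{0,1\}^N$, this is the indicator vector of its true literals. Let $v^j\in\{0,1\}^{2N}$ indicate the negations of the literals in clause $j$. Then $\zeta$ falsifies clause $j$ if and only if $\tilde\zeta\geq v^j$.

For $x\in[0,1]^2$ we use variables $a,a'\in\R^N$, $\lambda\in\R^K$, $s,s'\in\R$ and the abbreviations $\tau:=s-x_2$ and $\mu:=\tau-\one^T\lambda$. Let $F(x)$ consist of all vectors
\begin{equation}\label{change}
y=\Bigl((a,a')+\sum_j\lambda_jv^j,\ \ \tau\one-\lambda,\ \ s,\ \ s'\Bigr)
\end{equation}
such that
\begin{equation}\label{gadget}
\begin{gathered}
\lambda\geq0,\quad 2\cdot\one^T\lambda\leq\tau,\quad s\leq1,\quad s+s'\geq0,\\
0\leq a\leq\mu\one,\quad a+a'\geq\mu\one,\quad 2a_t\leq1+x_1,\quad 2a'_t\leq2-x_1.
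\end{gathered}
\end{equation}
For other $x$, let $F(x)=\emptyset$. Equation \eqref{change} can be solved uniquely for $(a,a',\lambda,s,s')$ as an integer linear function of $(x,y)$. So this is an instance of polynomial size with $e=0$ and $q=2N+K+2$.

We first bound $S$. System \eqref{gadget} has $3N+K+5$ rows and, for fixed $x$, rank $q$. A basis thus omits $N+3$ rows. The linear parts of the two rows $a_i\geq0$ and $\mu-a_i\geq0$ have a sum which is independent of $i$. Hence a basis contains both of them for at most one $i$. Choosing one omitted row from each of $N-1$ pairs, and then four more, gives
\begin{equation}\label{S}
S\leq N2^{N-1}(3N+K+5)^4.
\end{equation}

The first two blocks of any $y\in F(x)$ are nonnegative, and we have $x_2\leq s\leq1$ and $s'\geq-s$. Moreover, $(0,0,x_2,-x_2)\in F(x)$. This proves \eqref{two} and shows that $0\in F_C(x)$ requires $x_2=0$. Since $\dom G=\{0\}$ and $0$ is an extreme point of $\PP$, every solution contains a minimizer of the form $(x_1,0)$.

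To analyze these minimizers, define
\[ y(\zeta):=(\tilde\zeta,\one,1,-1),\qquad y(\zeta,j):=\bigl(\tfrac12(\tilde\zeta+v^j),\ \one-\tfrac12e^j,\ 1,\ -1\bigr). \]
Let $Q$ be the sum of $C$ and the convex hull of $0$ and all these vectors with $\zeta\in\{0,1\}^N$. Given $y\in F(x_1,0)$, write $a=\mu\zeta$ with $\zeta\in[0,1]^N$. Then $(a,a')\geq\mu\tilde\zeta$, and hence
\[ y\geq(s-2\cdot\one^T\lambda)\,y(\zeta)+\sum_j2\lambda_j\,y(\zeta,j). \]
The coefficients are nonnegative with sum $s\leq1$, and the vectors depend affinely on $\zeta$. Therefore $F_C(x_1,0)\subseteq Q$.

Now let $\zeta$ be an assignment. The vector $y(\zeta,j)$ belongs to $F(x_1,0)$ for all $x_1\in[0,1]$, by the choice $(a,a')=\tilde\zeta/2$, $\lambda=e^j/2$, $s=-s'=1$. If $\zeta$ falsifies clause $j$, then $y(\zeta)\geq y(\zeta,j)$, so $y(\zeta)\in F_C(x_1,0)$ for all $x_1\in[0,1]$. If $\zeta$ satisfies the formula, then
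\begin{equation}\label{key}
y(\zeta)\in F_C(x_1,0)\iff x_1=\zeta_t.
\end{equation}
Indeed, suppose that $y\in F(x_1,0)$ and $y\leq y(\zeta)$. From $s'\leq-1$ we get $s=1$. Every $v^j$ has an entry $1$ at a position where $\tilde\zeta$ vanishes, so $\lambda=0$ and $\mu=1$. The conditions $(a,a')\leq\tilde\zeta$ and $a+a'\geq\one$ force $(a,a')=\tilde\zeta$. The last two inequalities of \eqref{gadget} now give $x_1=\zeta_t$. Conversely, these values with $s'=-1$ are feasible if $x_1=\zeta_t$.

Suppose that the formula is satisfiable and that all satisfying assignments have the same entry $\zeta_t=\beta$. Then $F_C(\beta,0)=Q$, while \eqref{key} gives $F_C(x_1,0)\subsetneq Q$ for $x_1\neq\beta$. So every minimizer $(x_1,0)$ has $x_1=\beta$. It follows that, for any satisfiable formula, satisfiability is preserved if we take a minimizer $(x_1,0)$ from a solution, round $x_1$ to a nearest integer, and fix the $t$-th variable to this value by a unit clause.

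Do this successively for $t=1,\dots,N$ and check the resulting assignment. This decides satisfiability by solving $N$ instances of polynomial size. Both assertions follow, the second by \eqref{S}.
\end{proof}

For these instances the result of Phase 1 is known in advance and $k=2$. \textsc{CutSetOpt} then solves them in time $S\cdot\poly(L)$, which matches the exponent in Theorem \ref{lower}.

\begin{thebibliography}{99}
\bibitem{Avi00} D.~Avis. A revised implementation of the reverse search vertex enumeration algorithm. In {\em Polytopes -- Combinatorics and Computation}, 177--198. Birkh\"auser, 2000.
\bibitem{AviFuk92} D.~Avis and K.~Fukuda. A pivoting algorithm for convex hulls and vertex enumeration of arrangements and polyhedra. {\em Discrete Comput. Geom.} 8:295--313, 1992.
\bibitem{FreOrl85} R.~M.~Freund and J.~B.~Orlin. On the complexity of four polyhedral set containment problems. {\em Math. Programming} 33:139--145, 1985.
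\bibitem{GLS88} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. {\em Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{HeyLoe21} N.~Hey and A.~L\"ohne. On unbounded polyhedral convex set optimization problems. arXiv:2111.02173.
\bibitem{HeyLoe11} F.~Heyde and A.~L\"ohne. Solution concepts in vector optimization: a fresh look at an old story. {\em Optimization} 60:1421--1440, 2011.
\bibitem{ImpPat01} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. {\em J. Comput. System Sci.} 62:367--375, 2001.
\bibitem{Loe23a} A.~L\"ohne. Existence of solutions for polyhedral convex set optimization problems. arXiv:2304.09298.
\bibitem{Loe23b} A.~L\"ohne. A solution method for arbitrary polyhedral convex set optimization problems. arXiv:2310.06602.
\bibitem{Loe24} A.~L\"ohne. A decision-making method in polyhedral convex set optimization. arXiv:2409.17998.
\bibitem{LoeSch13} A.~L\"ohne and C.~Schrage. An algorithm to solve polyhedral convex set optimization problems. {\em Optimization} 62:131--141, 2013; note in 64:2039--2041, 2015. arXiv:1210.0729.
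\bibitem{MPS79} M.~Maschler, B.~Peleg and L.~S.~Shapley. Geometric properties of the kernel, nucleolus, and related solution concepts. {\em Math. Oper. Res.} 4:303--338, 1979.
\bibitem{McM70} P.~McMullen. The maximum numbers of faces of a convex polytope. {\em Mathematika} 17:179--184, 1970.
\bibitem{Sel79} A.~L.~Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. {\em Math. Systems Theory} 13:55--65, 1979.
\end{thebibliography}

\end{document}
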